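# QUADRATIC ORDER CONDITIONS FOR SINGULAR EXTREMALS ON A CURVED BOUNDARY OF THE CONTROL SET: THE CRITICAL ORDER OF CONTACT 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study totally singular extremals in problems, linear in the control, with terminal constraints and a closed convex control set having interior points. Dmitruk gave an adjoint pair of conditions for a Pontryagin minimum when the set is a polyhedron and the control stays inside one face. We show that his sufficient condition does not extend even to a product of two discs, and determine at which points of a convex set it remains valid for constant controls. A stronger Legendre condition restores the adjoint pair for a continuous control inside one face of any such set, with no regularity assumption on the equality constraints. It does so also for a $C^{1,1}$ control moving along the boundary, if the tangent cones vary regularly and the set touches its tangent subspaces to within $o(|h|^{4/3})$. This order is exact. For contact $O(|h|^{4/3})$ we construct a polynomial system with a polynomial control in which no conditions on the system, the control set and the costate, joined with the sign of the second variation, can form an adjoint pair.

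**Key words:** singular extremal, Pontryagin minimum, convex control set, Legendre conditions, third variation, order of contact.

## 1 Statement of the problem and preliminaries

We deal with the system
$$\dot x=f_0(x,t)+F(x,t)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^k,\quad t\in[0,T],\tag{1}$$
and with the following Problem A, in which $p=(x(0),x(T))$:
$$J=\varphi_0(p)\to\min,\qquad \varphi_i(p)\le0\ \ (i=1,\dots,\nu),\qquad K(p)=0,\qquad u(t)\in U.\tag{2}$$
All data functions are of class $C^2$, the controls are bounded and measurable, and $U$ is a closed convex set with nonempty interior.

Fix an admissible pair $\hat w=(\hat x,\hat u)$ and discard the inequalities inactive at $\hat p$. A *Pontryagin sequence* is a sequence $w_m=(x_m,u_m)$ with $\|x_m-\hat x\|_C\to0$, $\|u_m-\hat u\|_1\to0$ and $\|u_m\|_\infty=O(1)$. The pair $\hat w$ gives a *Pontryagin minimum* ($\Pi$-minimum) if no admissible Pontryagin sequence has $J(w_m)<J(\hat w)$ for all $m$.

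For totally singular extremals, Dmitruk [1], [2], working within the theory of Levitin, Milyutin and Osmolovskii [3], obtained conditions of the following form. Pointwise (Legendre type) conditions select sets $S_a$, $a\ge0$, of Lagrange multipliers, and $\Omega[S_a]$ denotes the supremum of the corresponding second variations. The necessary condition is
$$S_0\ne\emptyset,\qquad \Omega[S_0]\ge0\ \text{ on the critical cone}.\tag{3}$$
The sufficient condition is that, for some $a>0$,
$$S_a\ne\emptyset,\qquad \Omega[S_a]\ge a\gamma\ \text{ on the critical cone},\tag{4}$$
where $\gamma$ is the quadratic order (7) below.

In [1, Sec. 7] the set $U$ is polyhedral near $\hat u(t)$, and $\hat u(t)$ stays inside one face. If this face is proper, the necessary condition also requires the Lyusternik condition on the equality constraints. In [1, Sec. 8] a sufficient condition is given for a constant control on a smooth strictly convex boundary.

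Other works treat neighbouring questions. Bang-singular extremals with sign constraints on the control were studied in [4]. Necessary conditions of Goh and Legendre–Clebsch type for more general control sets were obtained by Frankowska and Tonon [5] and by Angrisani and Rampazzo [6]. Short abnormal arcs in sub-Riemannian geometry are treated in [7], [8]. We know of no adjoint pair of conditions for a $\Pi$-minimum of a totally singular extremal on a general convex set.

We determine how far the scheme (3), (4) extends to curved sets. The Legendre condition of [1] turns out to be too weak (Theorem 4.2). A stronger one works under Assumptions 1–3 below (Theorem 4.1). When the bound on the order of contact in Assumption 3(c) is relaxed from $o$ to $O$, the scheme itself breaks down (Theorem 5.1 and Corollary 5.1).

## 2 Singular extremals and the contact with the control set

Put
$$g(p)=\big(\varphi_0(p)-\varphi_0(\hat p),\varphi_1(p),\dots,\varphi_\nu(p),K(p)\big)\in\mathbb R^d,\qquad Z=\mathbb R_+^{\nu+1}\times\{0\},$$
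and let $\sigma(w)=\operatorname{dist}(g(p),-Z)$ be the violation function. Put also $f=f_0+F\hat u(t)$, $A=f_x(\hat x(t),t)$ and $B=F(\hat x(t),t)$.

A variation is a pair $\bar w=(\bar x(0),\bar u)\in W=\mathbb R^n\times L_\infty$. It determines $\bar x$ by $\dot{\bar x}=A\bar x+B\bar u$, and we set $L\bar w=g'(\hat p)\bar p$. For $\lambda\in\mathbb R^d$ let $l=\lambda\cdot g$, and define the costate by $\dot\psi=-\psi A$, $\psi(T)=-l_{x(T)}$. Then
$$\lambda\cdot L\bar w=(l_{x(0)}-\psi(0))\,\bar x(0)-\int\psi B\bar u\,dt.$$

Denote
$$D(t)=U-\hat u(t),\qquad N(t)=\operatorname{cl}\operatorname{con}D(t),\qquad H(t)=N(t)\cap(-N(t)).$$
Thus $N(t)$ is the tangent cone, and we call $H(t)$ the tangent subspace. Let $P(t)$ be the orthogonal projector onto $H(t)$. Put
$$\mathcal N=\{\bar w:\bar u(t)\in N(t)\text{ a.e.}\},\qquad \mathcal K=\{\bar w:L\bar w\in-Z\}.$$
The critical cone is $\mathcal K\cap\mathcal N$. The set $\Lambda$ of multipliers in the Maximum Principle consists of the unit vectors $\lambda$ that are nonnegative on $Z$ and on $L\mathcal N$.

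**Assumption 1.** The control $\hat u$ is continuous, and $\hat w$ is a totally singular extremal: $\Lambda\neq\emptyset$ and $\lambda\cdot L=0$ for all $\lambda\in\Lambda$.

**Assumption 2.** The projector $P(t)$ is Lipschitz, and the map $t\mapsto N(t)$ has a closed graph.

The contact of $U$ with its tangent subspaces is measured by
$$\omega(s)=\sup\{\operatorname{dist}(h,D(t)):\ t\in[0,T],\ h\in H(t),\ |h|\le s\}.\tag{5}$$
As $s\downarrow0$, the function $\operatorname{dist}(h,D(t)/s)$ decreases to zero on the compact set $\{(t,h):h\in H(t),|h|\le1\}$. Hence $\omega(s)=o(s)$ by Dini's theorem.

**Assumption 3** (for the necessary condition only). One of the following holds:

(a) $\hat u(t)$ lies for all $t$ in the relative interior of the same face of $U$;

(b) $\hat u$ is Lipschitz and $\omega(s)=o(s^{3/2})$;

(c) $\hat u\in C^{1,1}$ and $\omega(s)=o(s^{4/3})$.

In case (a) the cone $N$ is constant, so Assumption 2 is automatic. This case includes both settings of [1]. A Lipschitz control running along a $C^{1,1}$ boundary satisfies Assumptions 2 and 3(b).

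We note a consequence of Assumption 2. The cone $N(t_*)\cap H(t_*)^\perp$ is closed and pointed, so some linear functional exceeds 1 on its unit vectors. This property persists for $t$ near $t_*$. A partition of unity, followed by composition with $I-P(t)$, gives a Lipschitz covector $\ell(t)$ such that
$$\ell(t)\cdot v\ge|(I-P(t))v|\qquad\forall v\in N(t).\tag{6}$$

## 3 The second and third variations

Let $X=LW$ and $Y=X^\perp$. For $\lambda\in Y$ we have $\psi(0)=l_{x(0)}$ and $\psi B=0$. We use the Goh variables [9]
$$y(t)=\int_0^t\bar u\,ds,\qquad \xi=\bar x-By,\qquad \dot\xi=A\xi+(AB-\dot B)y,$$
and the order
$$\gamma(\bar w)=|\bar x(0)|^2+|y(T)|^2+\int|y|^2dt.\tag{7}$$

For $\lambda\in Y$ define the $C^1$ matrix $C(t)$ by $(C\bar x,\bar u)=\psi F_x(\bar x)\bar u$. Here and below, derivatives are taken along $\hat x$. The second variation is
$$\Omega[\lambda](\bar w)=\tfrac12l''(\bar p,\bar p)-\int\big(\tfrac12\psi f_{xx}(\bar x,\bar x)+(C\bar x,\bar u)\big)dt.$$
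Substituting $\bar x=\xi+By$ and integrating by parts, we get
$$\Omega[\lambda](\bar w)=\Omega_0[\lambda](\bar w)+\int\big(Q[\lambda](t)(y,y)+V[\lambda](t)(y,\bar u)\big)dt.\tag{8}$$
The part $\Omega_0$ consists of a quadratic form in $\xi(0),\xi(T),y(T)$ and of integral terms of types $(\xi,\xi)$ and $(\xi,y)$ with continuous coefficients. The form $Q$ is symmetric and continuous in $t$. The form $V(y,u)=\frac12\big((CBu,y)-(CBy,u)\big)$ is skew-symmetric and of class $C^1$ in $t$. The cubic form of [1] is
$$\mathcal E[\lambda](t)(y,y,v)=(C\,F_x(By)v,\,y)-\tfrac12\psi F_{xx}(By,By)v.$$

All these objects are linear in $\lambda$. When $[\lambda]$ is omitted, we regard them as $Y$-valued. Let $Y_1$ be the span of all vectors $V(t)(h,v)$ with $t\in[0,T]$, $h\in H(t)$, $v\in\mathbb R^k$, and let $Y_0$ be its orthogonal complement in $Y$. The projectors of the decomposition $\mathbb R^d=X\oplus Y_1\oplus Y_0$ are denoted by $\pi_X,\pi_1,\pi_0$.

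The following expansion is essentially that of [2]. We include a proof.

**Lemma 3.1.** *Along a Pontryagin sequence satisfying (1), put $\delta x=x-\hat x$, $v=u-\hat u$, $\bar w=(\delta x(0),v)$ and $\gamma=\gamma(\bar w)$. Then*
$$g(p)=L\bar w+o(\sqrt\gamma),\qquad (\pi_0+\pi_1)g(p)=\Omega(\bar w)+\int\mathcal E(t)(y,y,v)\,dt+o(\gamma).\tag{9}$$

**Proof.** The quantities $\|\xi\|_\infty$, $\|\bar x\|_2$ and $|\bar p|$ are $O(\sqrt\gamma)$, and $\|v\|_2\to0$. The difference $z=\delta x-\bar x$ satisfies
$$\dot z=Az+F_x(\delta x)v+O(|\delta x|^2),\qquad z(0)=0.$$
Hence $\|z\|_\infty=o(1)\|\delta x\|_2$, and so $\|z\|_\infty=o(\sqrt\gamma)$. This gives the first formula.

For $\lambda\in Y$ we have $l'\delta p=-\int\frac d{dt}(\psi\,\delta x)\,dt$ and $\psi B=0$. Taylor's formula gives
$$\lambda\cdot g(p)=\tfrac12l''(\delta p,\delta p)-\int\big(\tfrac12\psi f_{xx}(\delta x,\delta x)+(C\delta x,v)+\tfrac12\psi F_{xx}(\delta x,\delta x)v\big)dt+o(\gamma).$$
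With an error $o(\gamma)$, we may replace $\delta x$ by $\bar x$ in the terms with $l''$ and $f_{xx}$, and by $By$ in the term with $F_{xx}$. Finally, integration by parts gives
$$-\int(Cz,v)\,dt=\int(C\dot z,y)\,dt+o(\gamma)=\int(CF_x(By)v,y)\,dt+o(\gamma).\qquad\square$$

**Lemma 3.2.** *Under Assumption 1 there exist $z_*\in X\cap(-Z)$ and an affine map $b\mapsto\bar w(b)$ of the unit ball of $X$ into $\mathcal N$ such that $L\bar w(b)=z_*+b$.*

**Proof.** Since $U$ has interior points, $\mathcal N-\mathcal N=W$, so the cone $L\mathcal N$ spans $X$. Suppose its relative interior misses the polyhedral cone $-Z$. By the polyhedral separation theorem [10, Theorem 20.2], these cones are separated by a hyperplane not containing $L\mathcal N$. Its normal gives $\lambda\in\Lambda$ with $\lambda\cdot L\ne0$, contrary to Assumption 1.

Thus some $z_*\in-Z$ is interior, relative to $X$, to a simplex contained in $L\mathcal N$. It remains to lift the vertices to $\mathcal N$ and rescale. $\square$

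## 4 Conditions for a $\Pi$-minimum

**Definition 4.1.** For $a\ge0$, let $M_a$ be the set of $\lambda\in\Lambda\cap Y_0$ such that
$$\int_0^1\big(Q[\lambda](t)(\zeta,\zeta)+\mathcal E[\lambda](t)(\zeta,\zeta,\dot\zeta)\big)ds\ \ge\ a\int_0^1|\zeta|^2ds\tag{10}$$
for every $t\in[0,T]$ and every Lipschitz curve $\zeta$ with
$$\zeta(s)\in H(t),\qquad \dot\zeta(s)\in D(t),\qquad \zeta(0)=\zeta(1).\tag{11}$$

The inclusion $\lambda\in Y_0$ expresses the two equality conditions in [1, (23)]. Requiring (10) only for constant curves gives the set $G_a$ of [1]. Requiring it for constant curves and for curves with $\zeta(0)=\zeta(1)=0$ gives the set $E_a$ of [1]. The new feature of (11) is that the curve may be placed anywhere in the tangent subspace, even where it cannot be joined to the origin by an admissible closed curve.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold.*

*i) If Assumption 3 holds and $\hat w$ gives a $\Pi$-minimum, then (3) holds with $S_0=M_0$.*

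*ii) If (4) holds with $S_a=M_a$, $a>0$, then*
$$\liminf\ \sigma(w_m)/\gamma(w_m-\hat w)\ge a$$
*for every Pontryagin sequence $w_m\ne\hat w$ satisfying (1) and $u_m\in U$. In particular, $\hat w$ gives a strict $\Pi$-minimum.*

The proof is in the Appendix. No Lyusternik condition is required. We now show when the passage from $E_a$ to $M_a$ is needed.

**Theorem 4.2.** *Let $\hat u\in U$, let $U_0$ be the face containing $\hat u$ in its relative interior, and let $H$ be the tangent subspace at $\hat u$. The following are equivalent:*

*i) in every Problem A with this $U$, for every totally singular extremal with the constant control $\hat u$, condition (4) with $S_a=E_a$ implies a $\Pi$-minimum;*

*ii) $\dim U_0\le1$ or $\dim U_0=\dim H$.*

**Proof.** The velocity of a closed curve has mean zero. So, if it lies in $U-\hat u$, it lies in $U_0-\hat u\subset H$ almost everywhere.

If $\dim U_0\le1$, each curve (11) lies on a line, and its cubic integral vanishes. If $\dim U_0=\dim H$, we can go from the origin to any curve (11), run through it $j$ times, and return. Rescaling to $[0,1]$ and letting $j\to\infty$, we get (10) for this curve. In both cases $E_a=M_a$, and Theorem 4.1(ii) applies.

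If (ii) fails, choose orthonormal coordinates in which $e_1,e_2$ are parallel to $U_0$ and $e_3\in H$ is orthogonal to $U_0$. Consider the problem
$$\dot x=v=u-\hat u,\quad x(0)=0,\quad J=|x(T)|^2+\int\big(|x|^2+b\,x_3(x_1v_2-x_2v_1)\big)dt,\tag{12}$$
with the integral written as an extra state variable. The extremal $\hat x=0$ is totally singular and has a unique multiplier. Up to a common positive factor,
$$\Omega=\gamma\ \text{ on }\mathcal K,\qquad V=0,\qquad Q=|y|^2,\qquad \mathcal E=b\,y_3(y_1v_2-y_2v_1).$$
On closed curves through the origin $\zeta_3=0$. Hence (4) holds with $E_a$ for every $b$.

On the other hand, $U-\hat u$ contains a disc of some radius $\rho$ in the plane of $e_1,e_2$. Take the unit circle at the height $\zeta_3=1$ and traverse it with speed $\rho$ in the appropriate direction. The integrand of (10) is then $2-|b|\rho$. For $|b|>2/\rho$ we get $M_0=\emptyset$, and by Theorem 4.1(i) there is no $\Pi$-minimum. $\square$

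**Example 4.1.** Take problem (12) with
$$U=\{u_1^2+u_2^2\le1,\ \ u_3^2+(u_4-1)^2\le1\},\qquad \hat u=0.$$
For $|b|\le2$ the integrand is nonnegative, so $\hat w$ is a global minimum. For $|b|>2$ it is not a $\Pi$-minimum. Nevertheless, by Theorem 7.1 of [1], it is a strict $\Pi$-minimum for every $b$ on each solid polyhedron $U'$ with $0\in U'\subset U$.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold, let $U$ be compact and $\operatorname{rank}B(t)=k$ for all $t$, and let $\hat u(t)$ be an extreme point of $U$ for all $t$. Then (4) with $S_a=G_a$ implies a strict strong minimum.*

**Proof.** All curves (11) are constant, so $M_a=G_a$. Under these hypotheses, uniform convergence $x_m\to\hat x$ of solutions with $u_m\in U$ implies $\|u_m-\hat u\|_1\to0$ [1, Lemmas 1.1–1.3]. $\square$

This extends the minimality assertion of [1, Theorem 8.1] to nonsmooth boundaries and to moving controls. The next section shows that extremality cannot be dropped even at one instant.

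## 5 A case where no conditions of Legendre type exist

For $1<\mu\le2$ put
$$G(u)=|u_3|^\mu+\frac{2u_4^2}{2-u_1^2-u_2^2},\qquad U_\mu=\{u\in\mathbb R^5:\ u_1^2+u_2^2\le1,\ \ G(u)\le u_5\le3\}.$$
The function $q^2/s$ is convex and nonincreasing in $s>0$. Hence $G$ is convex and $U_\mu$ is a convex compact set.

For $b,\kappa>0$ consider the following Problem B on the interval $[-1,1]$:
$$\dot x_i=u_i\ \ (i=1,2,3),\qquad \dot x_4=u_4-t,\qquad \dot x_5=u_5-2tu_4+t^2,\qquad x(-1)=0,$$
$$J=\kappa|x(1)|^2+\int_{-1}^1\Big(\sum_{i=1}^4x_i^2+b\,x_3(x_1u_2-x_2u_1)\Big)dt\to\min,\qquad u\in U_\mu.$$
The integral is again an extra state variable. We examine $\hat x=0$, $\hat u(t)=(0,0,0,t,t^2)$.

This extremal is totally singular. Its multiplier is unique and does not depend on $\kappa$. Near $\hat u(t)$ the set $U_\mu$ is the epigraph of the $C^1$ function $G$, so
$$N(t)=\{v:v_5\ge2tv_4\},\qquad\omega(s)=O(s^\mu).$$
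Thus Assumptions 1 and 2 hold.

Write $\mathbf u=(u_1,u_2)$. Minimizing in $u_4$, we obtain on $U_\mu$
$$\dot x_5\ge|u_3|^\mu+\tfrac12t^2|\mathbf u|^2.\tag{13}$$
For $t\ne0$ the equality $\dot x_5=0$ forces $u=\hat u(t)$, so $\hat u(t)$ is an exposed point. At $t=0$ the control crosses a two-dimensional face, the disc $|\mathbf u|\le1$.

Up to the normalizing factor of the multiplier,
$$\Omega=\kappa|\bar x(1)|^2+\int\sum_{i\le4}\bar x_i^2\,dt,\qquad V=0,\qquad Q=\sum_{i\le4}y_i^2,\qquad \mathcal E=b\,y_3(y_1v_2-y_2v_1).$$
On $\mathcal K\cap\mathcal N$ the function $\bar x_5$ is nondecreasing from zero. Also $y_i=\bar x_i$ for $i\le4$, and $y_5=\bar x_5+2t\bar x_4-2\int_{-1}^t\bar x_4\,ds$. Therefore, for every $\kappa>0$,
$$\Omega\ge a(\kappa)\gamma\ \text{ on }\mathcal K\cap\mathcal N,\qquad a(\kappa)>0.\tag{14}$$

For $b\le2$ the integrand of $J$ is nonnegative and $\hat w$ is a global minimum. For $b>2$, the circle used in the proof of Theorem 4.2 violates (10) at $t=0$, so $M_0=\emptyset$.

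**Theorem 5.1.** *Let $b>2$.*

*i) If $\mu>4/3$, then $\hat w$ is not a $\Pi$-minimum for any $\kappa>0$.*

*ii) If $\mu=4/3$ and $\kappa>16b^3$, then $J(w)\ge c\,\gamma(w-\hat w)$ for all admissible $w$, with some $c>0$.*

*iii) If $\mu=4/3$ and $\kappa>0$ is small enough, then $\hat w$ is not a $\Pi$-minimum.*

**Proof.** i) Assumption 3(c) holds, and Theorem 4.1(i) applies.

ii) Put $h=x_5(1)$ and $I^2=\int\sum_{i\le4}x_i^2\,dt$. By (13),
$$\int|u_3|^{4/3}dt\le h,\qquad \int t^2|\mathbf u|^2dt\le2h.$$
Splitting the interval at $|t|=h^{1/3}$ and using $|\mathbf u|\le1$, we get $\|\mathbf u\|_2^2\le4h^{1/3}$. By Hölder's inequality,
$$\|x_3\|_\infty^{3/2}\le\tfrac32\int|x_3|^{1/2}|u_3|\,dt\le\tfrac32I^{1/2}h^{3/4}.$$
So the absolute value of the cubic term in $J$ is at most
$$b\|x_3\|_\infty\, I\,\|\mathbf u\|_2\le3b\,I^{4/3}h^{2/3}\le\tfrac12I^2+16b^3h^2.$$
Hence $J\ge\frac12I^2+(\kappa-16b^3)|x(1)|^2$. The equations for $x_1,\dots,x_5$ are linear in $u-\hat u$, so the argument that gave (14) completes the proof.

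iii) Put $\vartheta=\min\{1,(b-2)/8\}$ and $r=\tau^{5/2}$, where $\tau\to0$. Starting at $t=0$, move the point $(x_1,x_2,x_3)$ in three stages:

1. uniformly from the origin to $(r,0,r)$, in time $\vartheta\tau$;
2. clockwise around the $x_3$-axis with unit speed, for time $\tau$;
3. uniformly back to the origin, in time $\vartheta\tau$.

At all other times let $u_1=u_2=u_3=0$. Keep $u_4=t$ and $u_5=G(u)$ throughout. This is an admissible Pontryagin sequence.

The integrand of $J$ equals $(2-b)r^2$ in the second stage and is at most $2r^2$ in the other two. During the motion $\dot x_5\le|u_3|^{4/3}+t^2$, and otherwise $\dot x_5=0$. Hence $0\le x_5(1)\le(2\vartheta^{-1/3}+9)\tau^3$, while $x_i(1)=0$ for $i\le4$. We obtain
$$J\le\tau^6\Big(\kappa\,(2\vartheta^{-1/3}+9)^2-\frac{b-2}2\Big),$$
which is negative for small $\kappa$. $\square$

By (ii), the symbol $o$ in Assumption 3(c) cannot be replaced by $O$. Moreover, no other choice of the sets $S_a$ repairs the theorem.

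**Definition 5.1.** A *rule of Legendre type* assigns to a problem and its extremal some sets $S_a\subset\Lambda$, nonincreasing in $a\ge0$. These sets must not change when the terminal functions are replaced by others with the same values and first derivatives at $\hat p$.

The sets $G_a$, $E_a$ and $M_a$ are given by such rules. The definition admits any conditions on the system, the control set, the trajectory and the costate, of any order, pointwise or not.

**Corollary 5.1.** *Consider Problems B with $\mu=4/3$, $b>2$, $\kappa>0$, and any rule of Legendre type.*

*i) If (3) is necessary for a $\Pi$-minimum in these problems, then it holds in all of them, and even $\Omega[S_0]\ge a\gamma$ with some $a>0$.*

*ii) If (4) is sufficient for a $\Pi$-minimum in these problems, then it fails in all of them.*

*Thus the gap between (3) and (4) contains an open set of parameters without a $\Pi$-minimum, and an open set with a global minimum and growth of order $\gamma$.*

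**Proof.** For fixed $b$, each $S_a$ is either empty or equal to the one-point set $\Lambda$, independently of $\kappa$. In (i), Theorem 5.1(ii) forces $S_0=\Lambda$, and we apply (14). In (ii), suppose $S_a=\Lambda$ for some $a>0$. Then monotonicity in $a$ and (14) give (4) for every $\kappa>0$, contrary to Theorem 5.1(iii). $\square$

**Remark 5.1.** The corollary concerns conditions of the form (3), (4) and does not exclude criteria of another shape. We do not claim that the exponent $3/2$ in Assumption 3(b) is exact.

## APPENDIX

Here we prove Theorem 4.1. We begin by converting an inequality on closed curves into a pointwise one. Dualities of this kind are due to Milyutin [11] and are also used in weak KAM theory [12]. We need a smooth homogeneous version that allows $0$ to be a boundary point of the set of velocities.

**Lemma A1.** *Let $D\subset\mathbb R^k$ be a convex compact set containing $0$. Let $\mathcal L(y,v)$ be continuous, and a quadratic form in $y$ for each $v$. Suppose that $\int\mathcal L(y,\dot y)\,ds\ge0$ for every closed curve with $\dot y\in D$. Then for each $\delta>0$ there is a function $\Phi\in C^1(\mathbb R^k)$, positively homogeneous of degree 3, such that*
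$$\nabla\Phi(y)\cdot v\le\mathcal L(y,v)+\delta|y|^2\qquad\forall y\in\mathbb R^k,\ v\in D.$$

**Proof.** We use induction on $\dim D$.

*Case 1: $0$ is in the relative interior of $D$.* Let $y^\perp$ be the component of $y$ orthogonal to $D$. Let $\Phi_0(y)$ be the infimum of $\int\mathcal L\,ds$ over curves of any duration that go from $y^\perp$ to $y$ with velocities in $D$.

The segment between these points can be traversed in both directions at a fixed speed. Together with the hypothesis, this gives $|\Phi_0(y)|\le c|y|^3$. By rescaling curves, $\Phi_0$ is homogeneous of degree 3. It is upper semicontinuous, because a curve can be translated slightly and preceded by a short segment. Finally, for $v\in D$ and $s>0$,
$$\Phi_0(y+sv)\le\Phi_0(y)+\int_0^s\mathcal L(y+s'v,v)\,ds'.$$

Let $\Phi_r$ be the convolution of $\Phi_0$ with a standard mollifier of radius $r$. Then $\Phi_{sr}(sy)=s^3\Phi_r(y)$. For $r\le|y|$ we have $|\Phi_r(y)|\le c|y|^3$ and
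$$\nabla\Phi_r(y)\cdot v\le\mathcal L(y,v)+cr|y|.$$
For small $\beta>0$ choose a smooth $\chi\ge0$ with compact support in $(-\infty,\ln\beta)$, such that $\int\chi=1$ and $\int|\chi'|\le\beta$. The function
$$\Phi(y)=\int\chi(s-\ln|y|)\,\Phi_{e^s}(y)\,ds$$
is homogeneous of degree 3 and smooth outside zero, hence of class $C^1$. Differentiation gives $\nabla\Phi\cdot v\le\mathcal L+c\beta|y|^2$, with $c$ independent of $\beta$.

*Case 2: $0$ is on the relative boundary of $D$.* Take a linear functional $\eta\ge0$ on $D$ that does not vanish identically on $D$. Apply the induction hypothesis to $D\cap\ker\eta$ with $\delta/3$, and denote the resulting function by $\Phi'$. By compactness of $\{|y|=1\}\times D$, there is $M>0$ such that
$$\nabla\Phi'(y)\cdot v\le\mathcal L(y,v)+\tfrac23\delta|y|^2+M|y|^2\eta(v)\qquad\forall v\in D.$$
Put
$$\Gamma(y)=\beta|y|^3\arctan s+\frac{\eta(y)^3}{3\beta^2},\qquad s=\frac{\eta(y)}{\beta|y|}.$$
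For $v\in D$,
$$\nabla\Gamma\cdot v=\Big(\frac1{1+s^2}+s^2\Big)|y|^2\eta(v)+\beta|y|(y,v)\Big(3\arctan s-\frac s{1+s^2}\Big)\ge|y|^2\eta(v)-6\beta|y|^2|v|.$$
So $\Phi=\Phi'-M\Gamma$ has the required property for small $\beta$. $\square$

### Proof of Theorem 4.1 (ii)

Put $\|\bar w\|_*=\sqrt{\gamma(\bar w)}+\|(I-P)\bar u\|_1$. Integrating (6) by parts, we get $\|\bar w\|_*\le c\sqrt{\gamma(\bar w)}$ on $\mathcal N$. The identity
$$\tfrac d{dt}\big((I-P)y\big)=(I-P)\bar u-\dot Py\tag{15}$$
gives $\|(I-P)y\|_\infty\le c\|\bar w\|_*$. For $\lambda\in Y_0$ we have $V[\lambda](y,\bar u)=V[\lambda]((I-P)y,(I-P)\bar u)$. Therefore the bilinear form of $\Omega[\lambda]$ is bounded by $c|\lambda|$ in the norm $\|\cdot\|_*$.

Suppose that $\sigma\le a'\gamma$, with $a'<a$, along a Pontryagin sequence as in the statement. We use the notation of Lemma 3.1, put $\varepsilon=\sqrt\gamma$, omit the index $m$, and pass to subsequences freely. Let $|v|\le c_0$ along the sequence.

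*Step 1. Splitting the variation.* Write $v=v_1+v_2$ with $v_2=Pv$, and let $y_1,y_2$ be the primitives vanishing at zero. Then $v_1\in N(t)$ and $\|v_1\|_1=O(\varepsilon)$.

The pairs $(y_2,y_2(T))/\varepsilon$ converge weakly in $L_2\times\mathbb R^k$. By Mazur's lemma, their limit is a strong limit of pairs $(z_j,z_j(T))$, where each $z_j$ is Lipschitz, $z_j(0)=0$ and $\dot z_j(t)\in H(t)$. Let $j=j(m)\to\infty$ so slowly that $\varepsilon\|\dot z_j\|_\infty\to0$. Put
$$v'=v_1+\varepsilon\dot z_j,\qquad v''=v_2-\varepsilon\dot z_j,\qquad \bar w'=(\delta x(0),v'),\qquad \bar w''=(0,v'').$$

Then $\bar w'\in\mathcal N$. The functions $y'/\varepsilon$ are precompact in $L_2$, since $y_1/\varepsilon$ has bounded variation. Further, $v''(t)\in H(t)$, $y''/\varepsilon\to0$ weakly in $L_2$, and $y''(T)=o(\varepsilon)$. By compactness of Volterra operators and by (15),
$$\|\xi''\|_\infty+\|(I-P)y''\|_\infty=o(\varepsilon).\tag{16}$$
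We also have $\|y''\|_\infty^3\le3\|v''\|_\infty\|y''\|_2^2=O(\varepsilon^2)$.

*Step 2. Choosing the multiplier.* By (9) and (16), $L\bar w'=g(p)+o(\varepsilon)$, so $L\bar w'$ is within $o(\varepsilon)$ of $-Z$. Hoffman's error bound for linear inequalities [13] gives $b\in X$ with $b=o(\varepsilon)$ and $L\bar w'+b\in-Z$. By Lemma 3.2,
$$\bar w'+|b|\,\bar w(b/|b|)\in\mathcal K\cap\mathcal N,$$
where the second term is omitted if $b=0$.

Apply (4) to this variation, and let the maximizing multipliers converge to a point $\lambda$ of the compact set $M_a$. The bound on $\Omega$ in the norm $\|\cdot\|_*$ gives
$$\Omega[\lambda](\bar w')\ge a\gamma(\bar w')-o(\varepsilon^2).$$
In the rest of this proof all forms are taken at this $\lambda$.

*Step 3. The mixed terms.* We have $V(y,v)-V(y',v')=V((I-P)y'',v_1)$, and the integral of this is $o(\varepsilon^2)$. The other mixed terms in (7) and (8) are also $o(\varepsilon^2)$, by (16), by $y''(T)=o(\varepsilon)$, and by the weak convergence of $y''/\varepsilon$. Thus
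$$\Omega(\bar w)=\Omega(\bar w')+\int Q(y'',y'')\,dt+o(\varepsilon^2),\qquad \varepsilon^2=\gamma(\bar w')+\|y''\|_2^2+o(\varepsilon^2).$$
The functions $|y'/\varepsilon|^2$ are uniformly integrable, and $v\to0$ boundedly in measure. Hence $\||y'||v|\|_2=o(\varepsilon)$, and we may replace $y$ by $y''$ in the cubic term of (9). Using (16) once more, we obtain
$$\lambda\cdot g(p)\ge a\varepsilon^2+\int\mathcal L(t,y'',v)\,dt-o(\varepsilon^2),\tag{17}$$
where
$$\mathcal L(t,y,v)=Q(Py,Py)+\mathcal E(Py,Py,v)-a|Py|^2.$$

*Step 4. The potential.* Fix $t$. By (6), a closed curve with velocities in $D(t)$ has its velocities in $H(t)$. Its projection onto $H(t)$, after rescaling, satisfies (11). So Lemma A1 applies to $\mathcal L(t,\cdot,\cdot)$ and the set $D(t)\cap\{|v|\le c_0\}$.

Fix $0<\delta<a-a'$ and apply the lemma with $\delta/2$. By compactness, its inequality persists with $\delta$ at nearby times. A smooth partition of unity in $t$ gives a $C^1$ function $\Phi(t,y)$, homogeneous of degree 3 in $y$, such that
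$$\mathcal L(t,y,v)\ge\nabla_y\Phi(t,y)\cdot v-\delta|y|^2,\qquad v\in D(t),\ |v|\le c_0.$$
Since $v=\dot y''+v'$,
$$\int\nabla_y\Phi(t,y'')\cdot v\,dt=\Phi(T,y''(T))-\int\Phi_t(t,y'')\,dt+\int\nabla_y\Phi(t,y'')\cdot v'\,dt.$$
The first two terms on the right are $o(\varepsilon^2)$. The third is at most a constant times
$$\|y''\|_\infty^2\|v_1\|_1+\varepsilon\|\dot z_j\|_\infty\|y''\|_2^2=o(\varepsilon^2).$$
Now (17) gives $\sigma\ge\lambda\cdot g(p)\ge(a-\delta-o(1))\varepsilon^2$, a contradiction. $\square$

### Proof of Theorem 4.1 (i)

The use of concentrated variations to fill a convex cone of second order increments goes back to Milyutin [14]. Here these variations must also follow the curved boundary.

Suppose (3) fails. Then there is $\bar w\in\mathcal K\cap\mathcal N$ such that $\Omega[\lambda](\bar w)<0$ for all $\lambda\in M_0$. If $M_0$ is empty, we take $\bar w=0$.

*Step 1. The cone of increments.* Let $\mathcal C\subset Y_0$ be the convex cone generated by $\pi_0Z$ and by the vectors
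$$c(t,\zeta)=\pi_0\int_0^1\big(Q(t)(\zeta,\zeta)+\mathcal E(t)(\zeta,\zeta,\dot\zeta)\big)ds.$$
Here $\zeta$ satisfies (11) and $\dot\zeta\in(1-\theta)D(t)$ for some $\theta\in(0,1)$. A unit vector of $Y_0$ is nonnegative on $\mathcal C$ exactly when it belongs to $M_0$. By separation, $-\pi_0\Omega(\bar w)$ is interior to $\mathcal C$ in $Y_0$.

Let $z^0\in Z$ be a small vector whose first $\nu+1$ components are positive. Surround the point $-\pi_0(\Omega(\bar w)+z^0)$ by a simplex in $\mathcal C$. Barycentric coordinates then give $\rho\in(0,1]$, finitely many vectors $c_j=c(t_j,\zeta_j)$, and affine functions $s_j(q)>0$ and $z(q)\in z^0+Z$ on the ball $\{q\in\mathbb R^d:|q|\le\rho\}$, such that
$$\pi_0\big(\Omega(\bar w)+z(q)\big)+\sum_js_j(q)c_j=\pi_0q.\tag{18}$$

Choose also a basis of $Y_1$ of the form
$$e_i=2V(t_i')(h_i,n_i),\qquad h_i\in H(t'_i),\quad n_i\in\operatorname{int}D(t_i'),$$
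and write $\pi_1q=\sum q_ie_i$.

*Step 2. The scales.* Let $\tau\to0$. We choose $r=r(\tau)\in(0,\tau^2]$ and put $\varepsilon=r\sqrt\tau$, so that the following holds. For any fixed $t_*$, $c>0$ and $\theta\in(0,1)$, uniformly for $|t-t_*|\le c\tau$,
$$\operatorname{dist}(v,D(t))=o(\varepsilon/\tau)\quad\text{if }\ v\in H(t_*),\ |v|\le cr/\tau,\ \text{ or if }\ v\in(1-\theta)D(t_*).\tag{19}$$

For the first kind of $v$, the distance is at most $\omega(cr/\tau)+O(r)$, and $r=o(\varepsilon/\tau)$. For the second kind, convexity bounds it by $\operatorname{dist}(u^*,U)$, where
$$u^*=\hat u(t_*)+\big(\hat u(t)-\hat u(t_*)\big)/\theta.$$
We treat the three cases of Assumption 3.

(a) Here $u^*\in U$ for small $\tau$. Take $r$ so small that $\omega(s)\le\tau s$ for $s\le r/\tau^2$.

(b) Take $r=\tau^2$, so that $\varepsilon/\tau=\tau^{3/2}$. Almost everywhere $\pm\dot{\hat u}(t)\in N(t)$, that is, $\dot{\hat u}(t)\in H(t)$. Hence $u^*-\hat u(t_*)$ has size $O(\tau)$ and is within $O(\tau^2)$ of $H(t_*)$. Both distances are at most $\omega(O(\tau))+O(\tau^2)=o(\tau^{3/2})$.

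(c) Here $u^*=\hat u(t_*+(t-t_*)/\theta)+O(\tau^2)$. Take $r=M\tau^{5/2}$, so that $\varepsilon/\tau=M\tau^2$. Since $\omega(s)=o(s^{4/3})$, we can let $M=M(\tau)\to\infty$ so slowly that $\omega(cM\tau^{3/2})=o(M\tau^2)$ for every $c$.

*Step 3. The variations.* Fix a small $\vartheta\in(0,1/2)$. The constants in $O(\vartheta)$ and $O(\vartheta^2)$ below do not depend on $\vartheta$, $\tau$ or $q$. All other estimates refer to $\tau\to0$ with $\vartheta$ fixed, and are uniform in $q$.

Reserve pairwise disjoint intervals of length $3\tau$ in $[0,T]$, which we call *slots*. There are $d+1$ slots at a distance $O(\tau)$ from each $t_j$, and one at a distance $O(\tau)$ from each $t_i'$. We define a function $y^c$ that vanishes outside the slots and at their ends.

In each slot belonging to $t_j$, let $I$ be the interval of length $\tau$ that begins $\vartheta\tau$ after the left end. Put $\Theta_j(t)=\int_0^1V(t)(\zeta_j,\dot\zeta_j)\,ds$. The $d+1$ vectors $\int_I\Theta_j\,dt$ are linearly dependent, so there are numbers $\mu_I$, independent of $q$, with
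$$\sum_I\mu_I\int_I\Theta_j\,dt=0,\qquad\sum_I\mu_I^2=1.\tag{20}$$

Put $\alpha=r\mu_I\sqrt{s_j(q)}$ and $h=\zeta_j(0)$, and extend $\zeta_j$ periodically. If $\mu_I=0$, let $y^c=0$ on the slot. Otherwise $y^c$ moves as follows.

1. It goes uniformly from $0$ to $\alpha h$ in time $\vartheta\tau$.
2. It runs $n_I=\lfloor\tau/|\alpha|\rfloor$ times through the loop $\alpha\zeta_j(s/\alpha)$, $0\le s\le|\alpha|$.
3. It runs once through the loop $\alpha h+\alpha'(\zeta_j(s/\alpha')-h)$, $0\le s\le|\alpha'|$, where $\alpha'=\alpha\sqrt{\tau/|\alpha|-n_I}$. This loop is omitted if $\alpha'=0$.
4. It returns uniformly to $0$ in time $\vartheta\tau$ and stays there.

For either sign of $\alpha$, the velocities on the loops are values of $\dot\zeta_j$. The last loop makes $\dot y^c$ depend continuously on $q$ in $L_1$.

In the slot belonging to $t_i'$, the function $y^c$ goes uniformly from $0$ to $\vartheta rq_ih_i$ during the first third. It rests during the middle third, and returns uniformly during the last third.

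Let $\bar w_q=\bar w(\pi_Xq)$ be given by Lemma 3.2. Define
$$\tilde v=\begin{cases}\varepsilon(\bar u+\vartheta\bar u_q)&\text{outside the slots},\\ \vartheta^2\varepsilon n_i/\tau&\text{on the middle third of the slot of }t_i',\\ \dot y^c&\text{on the rest of the slots}.\end{cases}$$
Let $v(t)$ be the point of $D(t)$ nearest to $\tilde v(t)$. Then $\|v-\tilde v\|_1=o(\varepsilon)$. Indeed, on the middle thirds $v=\tilde v$ for small $\tau$. On the rest of the slots we use (19). Outside the slots we use $\bar u+\vartheta\bar u_q\in N(t)$ and dominated convergence.

Solve (1) with $u=\hat u+v\in U$ and $\delta x(0)=\varepsilon(\bar x(0)+\vartheta\bar x_q(0))$. The endpoints depend continuously on $q$. As $\tau\to0$, any choice of $q$ gives a Pontryagin sequence, so Lemma 3.1 applies uniformly in $q$.

*Step 4. The increments.* Split $(\delta x(0),v)=\bar w^b+\bar w^c$, where $\bar w^c=(0,\dot y^c)$, and put $v^b=v-\dot y^c$. In the norm of $\mathbb R^n\times L_1$, in which $L$ and $\Omega$ are continuous,
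$$\bar w^b=\varepsilon\big(\bar w+\vartheta\bar w_q+O(\vartheta^2)+o(1)\big).$$
For the other part,
$$\|y^c\|_\infty=O(r),\qquad\|y^c\|_2=O(\varepsilon),\qquad\|y^c\|_1+\|\xi^c\|_\infty=O(r\tau)=o(\varepsilon),\qquad y^c(T)=0.$$
Thus $\gamma=O(\varepsilon^2)$, and (9) gives
$$\pi_Xg(p)=\varepsilon\big(L\bar w+\vartheta z_*+\vartheta\pi_Xq+O(\vartheta^2)+o(1)\big).\tag{21}$$

The term $\Omega_0(\bar w^c)$ and the mixed terms of $\Omega_0$ and $Q$ are $o(\varepsilon^2)$. The cubic terms containing $y^b$ or $v^b$ are $O(r^2\varepsilon+r\tau\varepsilon)=o(\varepsilon^2)$. Integration by parts gives $\int V(y^b,\dot y^c)\,dt=\int V(y^c,v^b)\,dt+o(\varepsilon^2)$. Hence
$$(\pi_0+\pi_1)g(p)=\varepsilon^2\big(\Omega(\bar w)+O(\vartheta)+o(1)\big)+T_1+T_2+T_3,$$
where
$$T_1=\int\big(Q(y^c,y^c)+\mathcal E(y^c,y^c,\dot y^c)\big)dt,\qquad T_2=\int V(y^c,\dot y^c)\,dt,\qquad T_3=2\int V(y^c,v^b)\,dt.$$

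*The term $T_1$.* The loops in one slot contribute $\alpha^2\tau(c_j+o(1))$ to $\pi_0T_1$. All remaining pieces contribute $O(\vartheta)\varepsilon^2+O(r^3)$. By (20),
$$T_1=O(\varepsilon^2),\qquad \pi_0T_1=\varepsilon^2\Big(\sum_js_j(q)c_j+O(\vartheta)+o(1)\Big).$$

*The term $T_2$.* Only the loops contribute, because elsewhere $y^c$ and $\dot y^c$ are parallel. Freeze $V$ at the initial time $t$ of a loop. A full loop then gives $\alpha|\alpha|\Theta_j(t)$, and the last loop gives $\alpha(\tau-n_I|\alpha|)\Theta_j(t)$. So one slot gives
$$\alpha\int_I\Theta_j\,dt+O(r^2\tau\Delta),$$
where $\Delta$ bounds the time derivative of $V|_{H(t_j)\times H(t_j)}$ on the slot. The leading terms cancel by (20), whence $T_2=O(\varepsilon^2)$.

For $h,h'\in H(t_j)$ we have
$$\pi_0V(t)(h,h')=\pi_0V(t)\big((I-P(t))h,(I-P(t))h'\big)=O(|t-t_j|^2).$$
This function is of class $C^1$, so its derivative tends to zero as $t\to t_j$. The same computation, applied to $\pi_0V$, therefore gives $\pi_0T_2=o(\varepsilon^2)$.

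*The term $T_3$.* On the slots, $v^b$ equals $\vartheta^2\varepsilon n_i/\tau$ on the middle thirds and zero elsewhere, up to $o(\varepsilon)$ in $L_1$. Hence
$$T_3=\vartheta^3r\varepsilon\,\pi_1q+o(r\varepsilon).$$
Since $\operatorname{dist}(y^c(t),H(t))=O(r\tau)$, we also have $\pi_0T_3=O(r\tau\varepsilon)=o(\varepsilon^2)$.

*Step 5. Meeting the constraints.* Put
$$R(q)=g(p)-\varepsilon(L\bar w+\vartheta z_*)+\varepsilon^2z(q).$$
Note that $\varepsilon^2=o(r\varepsilon)$. By (18), (21) and the estimates of $T_1,T_2,T_3$,
$$\Psi(q):=\frac{\pi_XR(q)}{\vartheta\varepsilon}+\frac{\pi_1R(q)}{\vartheta^3r\varepsilon}+\frac{\pi_0R(q)}{\varepsilon^2}=q+O(\vartheta)+o(1).$$
Choose $\vartheta$ small, and then $\tau$ small. The continuous map $q\mapsto q-\Psi(q)$ takes the ball $|q|\le\rho$ into itself. By Brouwer's theorem, $R(q)=0$ for some $q$, that is,
$$g(p)=\varepsilon(L\bar w+\vartheta z_*)-\varepsilon^2z(q)\in-\varepsilon^2z^0-Z.$$
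For all small $\tau$ this trajectory satisfies every constraint and has a smaller cost than $\hat w$. So $\hat w$ is not a $\Pi$-minimum. $\square$
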